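# Short proofs of two limitations of minimax decision rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** Anderson and Zachary (2022) identify two limitations of planning by minimax regret. A rule based on regrets can be independent of irrelevant alternatives only if it amounts to minimising expected cost, and a minimax decision in $\mathbb{R}^n$ is fixed by at most $n+1$ scenarios. We give short, self-contained proofs of both results. For the first, the probabilities are obtained as the gradient of an average and checked with the fundamental theorem of calculus. For the second, a single linear dependence shows that the $n+1$ scenarios with the largest minimax value determine the decision. Neither proof uses a separating hyperplane or an induction.

## 1. Introduction

Planners who must commit to an investment long before its value is known often draw up a list of scenarios and choose the decision whose worst cost, or worst regret, is least. Anderson and Zachary (2022) single out two limitations of this practice. Their Lemma 2 shows that a rule built from regrets violates independence of irrelevant alternatives (IIA) unless it is an expected cost rule. Their Lemma 3 shows that, with $n$ decision variables and quasiconvex costs, all but $n+1$ scenarios can be discarded. These are the two main results of their paper, and we prove both.

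The first result is related to the linear representation of translation-invariant preferences, which goes back to de Finetti (see Diecidue and Wakker 2002) and to Blackwell and Girshick (1954); see also Trockel (1992). The proofs we know take one of two routes. The geometric route shows that indifference sets are flat, or that preferred sets are convex, and then finds a hyperplane. It is followed by Anderson and Zachary and by Mishra and Sen (2010). The shorter route constructs certainty equivalents, shows that they are unique and additive, and solves Cauchy's functional equation by passing from integers to rationals to reals (Wakker 2010, Chapter 1).

The second result is of Helly type. Versions for convex functions are due to Levin (1969) and Drezner (1982). Quasiconvex problems are treated by Amenta et al. (1999), and Zachary (2016) gives the case $n=1$ in a planning context. Anderson and Zachary use separating hyperplanes and Carathéodory's theorem. The shortest earlier argument we know applies Helly's theorem to strict level sets. Written out in full, it consists of the partition lemma of Radon (1921), an induction or minimal counterexample, and a translation between functions and sets.

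For the first result we replace both routes by one identity, equation (2) below. Smoothing by integration is an old device for functional equations (Aczél 1966), and the identity is the differentiation rule for box splines (de Boor and Höllig 1982), but we have not seen it used for this purpose. It also requires less than the earlier proofs, since IIA is needed only at the given table of costs.

For the second result the gain is more modest. The linear dependence at the centre of the proof is Radon's, and we have not found a way to avoid it. We remove the induction and the intersections of level sets, and reduce the partition argument to one line.

Section 2 fixes notation. Section 3 deals with IIA, and Section 4 with scenario reduction and its extension to robust optimisation. Our Lemmas 2, 3 and 4 correspond to the results with the same numbers in Anderson and Zachary (2022).

## 2. Framework

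Let $S=\{1,\dots,s\}$ be the set of scenarios and $D$ the set of decisions. Decision $x$ has cost $C_i(x)$ in scenario $i$, and regret
$$R_i(x)=C_i(x)-\inf_{z\in D}C_i(z).$$
Costs are assumed bounded below whenever regrets are used. We write $C(x)$ and $R(x)$ for the corresponding vectors in $\mathbb{R}^s$. Vector inequalities are componentwise, $e_1,\dots,e_s$ are the unit vectors, and $\mathbf 1$ is their sum.

### Rules that depend on regret

A function $\phi:\mathbb{R}^s_+\to\mathbb{R}$ defines a rule that prefers $x$ to $x'$ when $\phi(R(x))<\phi(R(x'))$. The rule *satisfies IIA at a table of costs* if, starting from that table, the comparison between any two decisions (better, worse or tied) is unaffected by any change in the costs of a third. When IIA is required at every table it is enough to ask that strict preferences be preserved, because each change can be reversed.

### Minimax and robust problems

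Let $f_i:D\to\mathbb{R}$ stand for either cost or regret. For non-empty $K\subseteq S$ put
$$v(K)=\inf_{x\in D}\max_{i\in K}f_i(x),$$
and write $x^*(K)$ for the minimiser when there is exactly one. Clearly $v(K)\le v(S)$. On a convex set $D$, the function $f_i$ is *quasiconvex* if its value at a convex combination of points is at most its largest value at those points.

In the robust problem we are given a non-empty set $\mathbb{P}_A$, consisting of the probability vectors $p$ with $Ap\le0$, and we minimise $\max_{p\in\mathbb{P}_A}\sum_i p_if_i(x)$ over $D$. Restricting this problem to $K$ means allowing only those $p\in\mathbb{P}_A$ that are supported on $K$.

## 3. Regret rules with a finite set of decisions

We begin with a single decision problem. A rule that ties all decisions has to be allowed as an exception, since a constant $\phi$ satisfies IIA trivially. This exception is left implicit by Anderson and Zachary.

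**Lemma 1.** *Let $D$ be finite with at least three points, and let $\phi$ be continuous and non-decreasing. Suppose that the rule satisfies IIA at the given table of costs. Then either all decisions are tied, or there is a probability vector $p$ such that the rule ranks the decisions exactly by their expected costs $p^\top C(x)$.*

*Proof.* Take distinct $x,x'\in D$ and put $d=C(x')-C(x)$. Given any $w\ge R(x)$, reset the costs of a third decision to $C(x)-w$. That decision is now a cheapest one in every scenario, so the regrets of $x$ and $x'$ become $w$ and $w+d$. By IIA,
$$\operatorname{sgn}\big[\phi(w+d)-\phi(w)\big]=\operatorname{sgn}\big[\phi(R(x'))-\phi(R(x))\big]\quad\text{for all } w\ge R(x).\tag{1}$$

Let $d_1,\dots,d_m$ list all these cost differences together with the unit vectors. For $u$ with all coordinates sufficiently large, define
$$\Phi(u)=\mathbb{E}\,\phi(u+t_1d_1+\dots+t_md_m),$$
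where the $t_k$ are independent and uniform on $[0,1]$. Moving $u$ along $d_k$ simply shifts the interval over which $t_k$ is integrated. So the fundamental theorem of calculus gives
$$\frac{d}{dh}\Phi(u+hd_k)\Big|_{h=0}=\mathbb{E}\big[\phi(w_k+d_k)-\phi(w_k)\big],\qquad w_k=u+\sum_{l\ne k}t_ld_l.\tag{2}$$

Applied to the unit vectors, (2) shows that $\Phi$ has continuous, non-negative partial derivatives. Hence $p=\nabla\Phi(u)\ge0$, and the left side of (2) is $p^\top d_k$. Fix $u$ so large that each $w_k$ is always at least every $R(x)$. Applied to the cost differences, (2) and (1) then give
$$\operatorname{sgn}\,p^\top\big[C(x')-C(x)\big]=\operatorname{sgn}\big[\phi(R(x'))-\phi(R(x))\big].$$
If $p=0$ all decisions are tied. Otherwise we scale $p$ to have sum one. $\square$

The proof says nothing about the shape of the indifference sets of $\phi$. Indeed, they need not be flat, so the classical representation theorem does not apply under this hypothesis.

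**Example 1.** Take two scenarios and the non-decreasing function
$$\phi(r)=r_1+r_2+\frac{\sin(2\pi r_1)}{2\pi}.$$
For an integer vector $d$ we have $\phi(w+d)-\phi(w)=\mathbf 1^\top d$, so IIA holds at every table of integer costs. However, $\phi$ ties $(1,0)$ with $(0,1)$ and does not tie $(1/4,0)$ with $(0,1/4)$. No linear function ranks all regret vectors in this way.

When IIA holds at every table, as in the argument of Anderson and Zachary, one probability vector serves for all problems. Here $D$ need not be finite.

**Lemma 2.** *Let $D$ have at least three points, and let $\phi$ be continuous, non-decreasing and not constant. If the rule satisfies IIA at every table of costs, then there is a probability vector $q$ such that*
$$\phi(r)<\phi(r')\iff q^\top r<q^\top r'\qquad(r,r'\in\mathbb{R}^s_+).$$
*Thus the rule always ranks decisions by $q^\top C(x)$.*

*Proof.* Any $r,r'\ge0$ are the regrets of two decisions: give those decisions costs $r$ and $r'$, and give all others cost zero. So (1) holds for every such pair, and the averaging above provides a $p\ge0$ that agrees with $\phi$ on any prescribed finite collection of pairs.

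By the intermediate value theorem, fix $q_i\in[0,1]$ with $\phi(q_i\mathbf 1)=\phi(e_i)$. Put into the collection one pair that is not tied, so that $p$ can be scaled to have sum one, and the pairs $(e_i,q_i\mathbf 1)$, which then force $p=q$. Any further pair may be added, so $q$ agrees with $\phi$ on all pairs. Finally, $q^\top C(x)-q^\top R(x)$ does not depend on $x$. $\square$

## 4. Scenario reduction with a convex set of decisions

We now turn to the second limitation. It is standard to look at a small set of scenarios with the largest value (Eppstein 2005). Our use of uniqueness to test the other scenarios one at a time is the locality idea of Matoušek et al. (1996). Solutions with one constraint left out are also used by Calafiore and Campi (2005). No result from these papers is needed.

**Lemma 3.** *Let $D\subseteq\mathbb{R}^n$ be convex, let each $f_i$ be quasiconvex, and suppose that $x^*(K)$ exists and is unique for each non-empty $K\subseteq S$. Then $x^*(K)=x^*(S)$ for some $K$ with $|K|\le n+1$. If $|S|>n+1$, any $K$ that maximises $v(K)$ among the sets of size $n+1$ has this property.*

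*Proof.* If $|S|\le n+1$, take $K=S$. Otherwise choose $K$ as stated, fix $k\in S\setminus K$, and put $T=K\cup\{k\}$. For $j\in T$ let $x_j=x^*(T\setminus\{j\})$. By the choice of $K$,
$$f_i(x_j)\le v(K)\qquad\text{for distinct } i,j\in T.$$
The $n+2$ vectors $(x_j,1)\in\mathbb{R}^{n+1}$ satisfy a linear relation $\sum_jc_j(x_j,1)=0$, which we scale so that $\sum_j|c_j|=1$. Then
$$y:=\sum_{j\in T}|c_j|\,x_j=\sum_{j\in T}\big(|c_j|\pm c_j\big)\,x_j,\tag{3}$$
and either sign expresses $y$ as a convex combination. For each $i\in T$, one of the two signs gives $x_i$ weight zero, so $f_i(y)\le v(K)$.

Taking $i\in K$ shows that $y=x^*(K)$, by uniqueness. Taking $i=k$ then shows that $f_k(x^*(K))\le v(K)$. Since $k$ was arbitrary, $\max_{i\in S}f_i(x^*(K))=v(K)\le v(S)$, and so $x^*(K)=x^*(S)$. $\square$

The point $y$ is a Radon point of the $x_j$. The proof uses no continuity of the $f_i$, and $D$ need not be closed or have an interior. This matters for the statement as given. The original proof selects $K$ from the scenarios that attain the maximum at $x^*(S)$, and without continuity these may not suffice.

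**Example 2.** Let $D=\mathbb{R}$ and $f_1(x)=|x+1|$. Let $f_2(x)=x$ for $x\ge0$ and $f_2(x)=2$ for $x<0$. The hypotheses of Lemma 3 hold, and $x^*(S)=0$. Only scenario 1 attains the maximum there, yet $x^*(\{1\})=-1$.

For the robust problem the subproblems may have no minimiser. We handle this with Radon's usual induction. Let the $f_i$ be quasiconvex, let $T\subseteq S$ have at least $n+2$ elements, and let $z>\max_{j\in T}v(T\setminus\{j\})$. Choose points $x_j\in D$ with $f_i(x_j)\le z$ for distinct $i,j\in T$. Then (3) gives $v(T)\le z$, and hence $v(T)=\max_{j\in T}v(T\setminus\{j\})$. Deleting scenarios one at a time, we obtain
$$v(K)=v(S)\quad\text{for some }K\subseteq S\text{ with }|K|\le n+1,\tag{4}$$
with no assumption about minimisers.

**Lemma 4.** *Let $D\subseteq\mathbb{R}^n$ be convex and each $f_i$ strictly convex. Let $A$ be block diagonal, with blocks corresponding to a partition $S_1,\dots,S_b$ of $S$. If $x_0$ solves the robust problem, then $x_0$ is the unique solution of its restriction to some union of at most $n+1$ blocks.*

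*Proof.* Let $P_j$ be the compact set of vectors in $\mathbb{P}_A$ supported on $S_j$. The constraints $Ap\le0$ are homogeneous and act on each block separately. So $\mathbb{P}_A$ consists exactly of the mixtures of vectors from the $P_j$, and blocks with $P_j$ empty can be dropped. The objective restricted to the blocks in a set $L$ is therefore $\max_{j\in L}g_j$, where
$$g_j(x)=\max_{p\in P_j}\sum_i p_if_i(x).$$
An attained maximum of strictly convex functions is strictly convex. Hence (4) applies to the $g_j$, and gives a set $L$ with $|L|\le n+1$ whose optimal value is that of the full problem. The objective for $L$ is at most the full objective, so $x_0$ minimises it. Strict convexity gives uniqueness. $\square$

Anderson and Zachary write the restricted problem by truncating the sum while letting $p$ range over all of $\mathbb{P}_A$. This either leaves $\max_{j\in L}g_j$ unchanged or replaces it by its positive part. For the set $L$ above, the two conventions therefore agree whenever the optimal value is non-negative. That is always so for regrets, and it can be arranged for costs by adding a common constant.

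## 5. Conclusions

Each of the two limitations follows from one identity. Under IIA, a cost difference changes $\phi$ in the same direction wherever it is applied, and (2) turns all these comparisons at once into statements about a single gradient. This dispenses with hyperplanes and with Cauchy's equation, and it applies even when IIA is known only for the problem in hand.

For a minimax decision in $\mathbb{R}^n$, the identity (3) shows that no additional scenario can disturb the solution for the worst $n+1$. This argument is a compressed form of Radon's, and it covers discontinuous quasiconvex costs with no extra work.
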